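\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\title{The Exact Worst-Case Error of Model-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Error bounds for Model-based Reinforcement Learning on continuous spaces usually require a Bellman contraction. Without one, the known general bounds are fractional powers of the model error. We determine the worst-case error in the cumulative reward exactly, as a function of the expected model and policy errors, for every Lipschitz constant and discount factor. One formula covers stochastic and deterministic transitions. In the weakly Lipschitz setting of Fan and Ramadge, it replaces a one-sided square-root bound by a two-sided linear bound. The optimal coefficient there is cubic in the horizon, and we show that Gaussian policies lower the exponent to exactly $5/2$. For a class of nonlinear control models with smooth random policies, we prove that the error is linear if and only if the discounted model is stabilizable. The policy need not stabilize it. We also remove the additive bias from the error bound for branched rollouts by correcting their initial distribution.
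\end{abstract}

\section{Introduction}
Model-based Reinforcement Learning (MBRL) saves environment queries by fitting a transition model and optimizing the policy inside it. The model is trained to predict one step but is used over an effective horizon $H=(1-\gamma)^{-1}$, where $\gamma$ is the discount factor. We therefore need to know how large an error in the cumulative reward can result from a one-step error $\epsilon$.

\citet{FR} study this question with errors measured in expectation over the data. For deterministic transitions they prove a bound linear in $\epsilon$ if $\gamma\eta<1$, where $\eta$ is a closed-loop Lipschitz constant. At $\gamma=0.99$, this lets nearby trajectories separate by only about one percent per step. When the condition fails but the model is nearly nonexpansive, they prove a bound of order $H^{5/2}\sqrt\epsilon$. That bound is one-sided, and it leaves open whether the model can greatly overrate a policy. Later results on H\"older value functions \citep{Maran,HP} yield the rate $\epsilon^{\alpha}$ for $\gamma\eta>1$, where $\alpha=\log(1/\gamma)/\log\eta$. For $\gamma=0.99$ and $\eta=2$, this exponent is below $0.015$.

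Our main contribution is a formula for the worst-case error, together with deterministic systems that realize it (Theorem~\ref{thm:main}). The formula is two-sided, includes policy mismatch, and assumes neither a contraction nor any regularity of the real transition. We obtain four further improvements.
\begin{itemize}
\item[(a)] For general Lipschitz policies with $\gamma\eta>1$, the exact error is smaller than the bound derived from H\"older continuity by a factor of at least $\gamma H^{1-\alpha}$.
\item[(b)] For nearly nonexpansive models the error is $O(H^3\epsilon)$ (Corollary~\ref{cor:weak}), and for Gaussian policies it is $O(H^{5/2}\epsilon)$ (Theorem~\ref{thm:gauss}). Both exponents are optimal.
\item[(c)] For a class of stabilizable models with smooth random policies the error is $O(H^2\epsilon)$, however large $\eta$ is (Theorem~\ref{thm:stab}).
\item[(d)] Branched rollouts with a corrected initial distribution have an error bound that vanishes with the training errors (Theorem~\ref{thm:branch}).
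\end{itemize}

The intuition is that two nearby rollouts of a random policy can be made to take the same action most of the time, or even actions that bring them closer. The policy's sensitivity to the state then affects only the probability that this coupling fails. It no longer affects the rate at which the rollouts separate. An adversary who distributes a fixed error budget over time faces a one-dimensional control problem, which we solve with a convex potential. The paper is theoretical and contains no experiments.

\section{Preliminaries}
We consider a Markov Decision Process $\langle\cS,\cA,T,r,\gamma\rangle$ with Borel sets $\cS\subseteq\R^n$ and $\cA\subseteq\R^{n_a}$ and with $\gamma\in(0,1)$. All maps and kernels are Borel. We normalize $0\le r\le1$; for rewards in $[0,r^{\max}]$, apply the results to $r/r^{\max}$. A deterministic transition is written $T(s,a)$. We put $H=(1-\gamma)^{-1}$ and $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm or its operator norm.

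Let $f_t$ be the law of $(s_t,a_t)$ under an initial distribution $\rho_0$, a policy $\pi$ and a transition $T$. The cumulative reward and the normalized occupancy measure are
\[
R_\gamma(\rho_0,\pi,T)=\sum_{t\ge0}\gamma^t\,\E_{f_t}[r],\qquad
\rho^{\rho_0,\pi}_{T,\gamma}=(1-\gamma)\sum_{t\ge0}\gamma^tf_t .
\]
We abbreviate them to $R(\pi,T)$ and $\rho_T^\pi$, and use the same symbols for state marginals.

\subsection{Bellman Flow Operator}
Write $P_{\pi,T}$ for the state kernel induced by $\pi$ and $T$. The Bellman flow operator is
\[
B_{\pi,T}(\rho)=(1-\gamma)\rho_0+\gamma\rho P_{\pi,T}.
\]
Markov kernels do not increase the total variation (TV) distance $D_{TV}$, so $B_{\pi,T}$ contracts it by the factor $\gamma$. The unique fixed point is $\rho_T^\pi$.

\subsection{Model-based RL}
A sampling policy $\pi_D$ collects data from the real transition $T$. A model $\hat T$ is fitted to the data and used to evaluate a policy $\pi$. The error of interest is
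\[
\Delta=|R(\pi,T)-R(\pi,\hat T)|.
\]
Let $d$ be either the distance of a norm on $\R^n$ or the discrete metric $\mathbf 1\{s\ne\hat s\}$, and let $W_d$ be its 1-Wasserstein distance. Throughout, $\epsilon_\pi$ and $\epsilon_m$ are finite numbers such that
\begin{equation}\label{eq:budget}
\E_{s\sim\rho_T^{\pi_D}}D_{TV}\big(\pi_D(\cdot|s)\,\|\,\pi(\cdot|s)\big)\le\epsilon_\pi,\qquad
\E_{(s,a)\sim\rho_T^{\pi_D}}W_d\big(T(\cdot|s,a),\hat T(\cdot|s,a)\big)\le\epsilon_m .
\end{equation}
Both expectations are over the data. For the discrete metric, $W_d=D_{TV}$. For the Euclidean distance and deterministic transitions, the second expectation is the $\ell_2$ training error.

\section{Related Work}
Bounds on $\Delta$ go back to the simulation lemma of \citet{KS}. For TV errors they are quadratic in $H$ \citep{Janner,FR}. \citet{LP} find the exact worst case when the TV error is bounded uniformly over states and actions. TV errors are uninformative for deterministic models, because distinct point masses are at TV distance one.

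For a closed-loop Lipschitz constant $\eta$, a closed-loop reward constant $\lambda$ and $\pi=\pi_D$, \citet[Theorem 3]{FR} show
\begin{equation}\label{eq:old-strong}
\Delta\le\frac{\gamma H\lambda\,\epsilon_m}{1-\gamma\eta}\qquad\text{if }\gamma\eta<1 .
\end{equation}
\citet{Asadi} had proved a version for uniform errors and noted that it is tight for linear systems. Recent Wasserstein analyses continue to assume such a contraction or a Lipschitz value function \citep{Zhou,Dann,Timor}.

Suppose instead that $\hat T$, $r$ and the policy density are Lipschitz in the state, with constants $1+(1-\gamma)\iota$, $\lambda$ and $L_{\rm den}$, where $\iota<1$. For deterministic transitions and $\pi=\pi_D$, \citet[Theorem 4]{FR} give
\begin{equation}\label{eq:old-weak}
R(\pi,T)-R(\pi,\hat T)\le(1+\gamma)H^2\sqrt{2\lambda\epsilon_m}+(1+O(\iota))H^{5/2}\sqrt{2L_{\rm den}|\cA|\,\epsilon_m}.
\end{equation}
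Here $|\cA|$ is the volume of $\cA$. They write the diameter, but the factor comes from an integral over $\cA$, and the two agree for an interval. Their bounds for branched rollouts with discount factor $\beta<\gamma$ contain the additive term $\beta/(\gamma-\beta)$, even when $\epsilon_\pi=\epsilon_m=0$.

When $\gamma\eta\ge1$, value functions are still H\"older continuous \citep{BS,Maran,HP}. In our normalization, the argument of \citet{HP} gives the modulus of continuity $\omega(x)=\sum_{t\ge0}\gamma^t\min(1,\lambda\eta^tx)$. For $\pi=\pi_D$, the simulation lemma and Jensen's inequality turn it into
\begin{equation}\label{eq:old-holder}
\Delta\le\gamma H\,\omega(\epsilon_m).
\end{equation}
This is the best general bound we know of in this regime. \citet{Maran} show, for imitation learning, that the exponent $\alpha$ cannot be improved over all Lipschitz policies.

Several of our tools have earlier sources. Tracking the surviving overlap of two processes is the idea of \citet{LP}. Noise injection and TV continuity of policies are used in imitation learning by \citet{Maran} and \citet{Block}. The latter also use stabilizing controllers. Theirs are executed by the agent, whereas ours appear only in the proof. Hiding a control in the noise and modifying the distance are established methods for Markov processes \citep{HMS,EM}. The KL chain rule is a standard way to save a factor $\sqrt H$ with stochastic models; see, for example, \citet{Dann}. Our initial distribution for branched rollouts comes from an identity of \citet{Tang}. To our knowledge, the exact error formula, the optimal horizon exponents and the stabilizability criterion are new.

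\section{Main Result}
Our assumption concerns only the learned model, the evaluated policy and the reward. Its constants $\ell,\kappa,\lambda\ge0$ may be arbitrarily large.

\begin{assumption}\label{as}
For all $s,\hat s\in\cS$, with $x=d(s,\hat s)$, there is a joint law of $(a,s',\hat a,\hat s',I)$, measurable in $(s,\hat s)$, with the following properties. The pairs $(a,s')$ and $(\hat a,\hat s')$ are distributed as one step of $(\pi,\hat T)$ from $s$ and from $\hat s$. The variable $I\in\{0,1\}$ satisfies $\PP(I=1)\ge1-\kappa x$. If $\PP(I=1)>0$, then
\[
\E\big[d(s',\hat s')\,\big|\,I=1\big]\le\ell x,\qquad
\E\big[|r(s,a)-r(\hat s,\hat a)|\,\big|\,I=1\big]\le\lambda x .
\]
\end{assumption}

The event $I=0$ is a failure of the coupling. The next lemma shows that the three settings of \citet{FR} are special cases. We write $\pi(\cdot|s)+u$ for the law of $a+u$ when $a\sim\pi(\cdot|s)$.

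\begin{lemma}\label{lem:cases}
Assumption~\ref{as} holds in each of the following cases, where $x=d(s,\hat s)$.
\begin{itemize}
\item[(a)] $d$ is the discrete metric and $(\ell,\kappa,\lambda)=(0,1,0)$.
\item[(b)] $d$ is Euclidean, $r$ is $L_r$-Lipschitz, $\pi$ is $L_\pi$-Lipschitz in the 1-Wasserstein distance, and $W_d(\hat T(\cdot|s,a),\hat T(\cdot|\hat s,\hat a))\le L_sx+L_a\|a-\hat a\|$. The constants are $\ell=\eta:=L_s+L_aL_\pi$, $\kappa=0$ and $\lambda=L_r(1+L_\pi)$.
\item[(c)] $\hat T$ is deterministic, and there is a measurable $u=u(s,\hat s)$ such that $D_{TV}(\pi(\cdot|s)+u\,\|\,\pi(\cdot|\hat s))\le\kappa x$ and, whenever $a,a+u\in\cA$,
\[
d\big(\hat T(s,a),\hat T(\hat s,a+u)\big)\le\ell x,\qquad|r(s,a)-r(\hat s,a+u)|\le\lambda x .
\]
\end{itemize}
\end{lemma}

We first find the exact error under Assumption~\ref{as}. We then treat stochastic transitions, deterministic transitions and branched rollouts in turn. The Appendix contains the complete proofs.

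\subsection{Potential Lemma and Exact Error}
\subsubsection{Potential Lemma}
Let $\mathcal C$ be the set of convex nonincreasing functions $Z:[0,\infty)\to[0,\infty)$, and define
\[
(\Phi Z)(x)=(1-\kappa x)_+\big[(1-\lambda x)_++\gamma Z(\ell x)\big].
\]
One can think of $Z(x)$ as the discounted amount of reward on which two rollouts at distance $x$ will agree. The set $\mathcal C$ is closed under sums and products, so $\Phi$ maps $\mathcal C$ into itself.

\begin{lemma}\label{lem:pot}
Let Assumption~\ref{as} hold. If $Z\in\mathcal C$ is $\theta$-Lipschitz and $Z\le\Phi Z$, then
\[
\Delta\le\gamma\big[H-(1-H\epsilon_\pi)Z(0)+\theta H\epsilon_m\big].
\]
\end{lemma}

The proof compares $(\pi,T)$ with $(\pi,\hat T)$ directly. It therefore pays for policy mismatch once, whereas a triangle inequality through $\pi_D$ pays twice.

\subsubsection{Exact Error}
Put $\bar\ell=\max(\ell,1)$ and
\[
Z_\gamma(x)=\sum_{t\ge0}\gamma^t\,(1-\lambda\bar\ell^{\,t}x)_+\prod_{j=0}^t(1-\kappa\bar\ell^{\,j}x)_+ .
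\]
Let $p=H\epsilon_\pi$. If $p<1$, let $\delta\ge0$ be the unique solution of
\begin{equation}\label{eq:delta}
\delta+(1-\ell)_+\,\frac{\gamma q}{1-\gamma q}\,\delta=\frac{H\epsilon_m}{1-p},\qquad q=(1-\kappa\delta)_+ .
\end{equation}
For $\ell\ge1$ this is simply $\delta=\epsilon_m/(1-\gamma-\epsilon_\pi)$. Define
\begin{equation}\label{eq:E}
\cE_\gamma(\epsilon_\pi,\epsilon_m)=\gamma\big[H-(1-p)Z_\gamma(\delta)\big],
\end{equation}
and set $\cE_\gamma=\gamma H$ if $p\ge1$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for every $\rho_0$, $T$ and $\pi_D$ satisfying Eq.~\eqref{eq:budget},
\[
|R(\pi,T)-R(\pi,\hat T)|\le\cE_\gamma(\epsilon_\pi,\epsilon_m).
\]
Conversely, fix any $\gamma,\ell,\kappa,\lambda,\epsilon_\pi,\epsilon_m$. If $\kappa>0$ or $\epsilon_\pi=0$, equality is attained. If $\kappa=0$ and $\ell\lambda>0$, the bound is approached arbitrarily closely. The examples have deterministic transitions on a half-line and satisfy Lemma~\ref{lem:cases}(c) with $u=0$. For $\kappa=0$ they also satisfy Lemma~\ref{lem:cases}(b).
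\end{theorem}
\begin{proof}[Proof sketch]
For $\ell>1$, apply Lemma~\ref{lem:pot} to $Z_\gamma$ with its graph on $[0,\delta]$ replaced by a tangent. For $\ell\le1$, apply it to a truncated affine function $Z$ that is tangent to $\Phi Z$ at $\delta$. In the examples, the first step opens a gap of size $\delta$. If $\ell\ge1$, the model then maintains or amplifies the gap at no cost. If $\ell<1$, the remaining budget holds the gap at $\delta$ until the coupling fails.
\end{proof}

The converse omits only the degenerate case $\kappa=\ell\lambda=0<\epsilon_\pi$. Replacing $r$ by $1-r$ shows that both signs of the error occur. The formula gives the following rates.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(a)] If $\gamma\ell<1$, then
\[
\Delta\le\gamma H^2\epsilon_\pi+\gamma H\,\frac{\lambda+\kappa H}{1-\gamma\ell}\,\epsilon_m,
\]
and the two coefficients are the partial derivatives of $\cE_\gamma$ at $(0,0)$.
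\item[(b)] If $\ell\ge1$, put $c_t=\lambda\ell^t+\kappa\sum_{j=0}^t\ell^j$ and $S=\sum_{t\ge0}\gamma^{t+1}\min(1,c_tH\epsilon_m)$. Then $\Delta\le\gamma H^2\epsilon_\pi+S$ and $S/2\le\cE_\gamma(0,\epsilon_m)\le S$.
\item[(c)] Let $\lambda+\kappa>0$ and $\epsilon_m\to0$. Then $\cE_\gamma(0,\epsilon_m)$ is of order $\epsilon_m\log(1/\epsilon_m)$ if $\gamma\ell=1$, and of order $\epsilon_m^{\log(1/\gamma)/\log\ell}$ if $\gamma\ell>1$.
\end{itemize}
\end{corollary}

\subsection{MBRL with Stochastic Transitions}
When the model error is measured in TV, Lemma~\ref{lem:cases}(a) and Corollary~\ref{cor:rates}(a) give, for arbitrary transitions and policies,
\[
\Delta\le\gamma H^2(\epsilon_\pi+\epsilon_m).
\]
The quadratic order is classical. Compared with \citet[Corollary 3]{FR}, the term $H\epsilon_\pi$ and the policy discrepancy under the learned model are absent. Stochastic transitions with Wasserstein errors fall under Lemma~\ref{lem:cases}(b), so \S\ref{sec:strong} applies to them as well.

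\subsection{MBRL with Deterministic Transitions}
In this subsection $\epsilon_m$ refers to the Euclidean distance.

\subsubsection{Strong Lipschitz Continuity}\label{sec:strong}
Consider Lemma~\ref{lem:cases}(b) with $\pi=\pi_D$. For $\gamma\eta<1$, Corollary~\ref{cor:rates}(a) recovers Eq.~\eqref{eq:old-strong}. For every $\eta\ge1$, Theorem~\ref{thm:main} says that the worst-case error is exactly
\[
\cE_\gamma(0,\epsilon_m)=\gamma\,\omega(H\epsilon_m).
\]
The factor $H$ in Eq.~\eqref{eq:old-holder} has moved inside the concave function $\omega$. To measure the gain when $\gamma\eta>1$, take $k=\lceil\log H/\log\eta\rceil$. Dropping the first $k$ terms of $\omega$ gives
\[
\omega(x)\ge\gamma^k\omega(\eta^kx)\ge\gamma H^{-\alpha}\omega(Hx).
\]
Hence Eq.~\eqref{eq:old-holder} exceeds the exact value by a factor of at least $\gamma H^{1-\alpha}$ at every $\epsilon_m>0$. For $\gamma=0.99$ and $\eta=2$, this factor is more than $90$.

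\citet{FR} restore the Bellman contraction by shortening the rollouts. It can also be restored at the original discount factor by changing the ground metric.

\begin{lemma}\label{lem:contr}
Under Assumption~\ref{as}, let $d'=\min(d,D)^\tau$ with $D>0$ and $0<\tau\le1$. Then $B_{\pi,\hat T}$ is $\gamma\max(1,\ell^\tau+\kappa D)$-Lipschitz with respect to $W_{d'}$. In particular, it is a contraction for all sufficiently small $\tau$ and $D$.
\end{lemma}

\subsubsection{Weak Lipschitz Continuity}
We now improve Eq.~\eqref{eq:old-weak} under its own hypotheses.

\begin{corollary}\label{cor:weak}
Let $\pi=\pi_D$. Suppose that for every $a$, the maps $\hat T(s,a)$, $r(s,a)$ and $\pi(a|s)$ are Lipschitz in $s$ with constants $1+(1-\gamma)\iota$, $\lambda$ and $L_{\rm den}$, where $\iota<1$ and $|\cA|<\infty$. With $\kappa=L_{\rm den}|\cA|/2$,
\[
|R(\pi,T)-R(\pi,\hat T)|\le\frac{\gamma(\lambda H^2+\kappa H^3)}{1-\gamma\iota}\,\epsilon_m .
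\]
Already for $\iota=0$, the coefficient of $\epsilon_m$ cannot be of smaller order than $H^3$.
\end{corollary}

Taking the geometric mean with the trivial bound $\Delta\le H$ gives
\[
\Delta\le(1-\gamma\iota)^{-1/2}\big(H^{3/2}\sqrt{\lambda\epsilon_m}+H^2\sqrt{\kappa\epsilon_m}\big).
\]
For fixed $\iota$, we therefore gain at least a factor of order $\sqrt H$ in each term of Eq.~\eqref{eq:old-weak}, at every error level. The gain grows without bound as $\epsilon_m\to0$. Since the bound is two-sided, the asymmetry of the training objective does not force a one-sided guarantee.

Gaussian policies have a better horizon exponent.

\begin{theorem}\label{thm:gauss}
Suppose that for every $a$, the maps $\hat T(s,a)$ and $r(s,a)$ are Lipschitz in $s$ with constants $\ell\in[1,1/\gamma)$ and $\lambda$. If $D_{KL}(\pi(\cdot|s)\,\|\,\pi(\cdot|\hat s))\le2\kappa^2\|s-\hat s\|^2$ for all $s,\hat s$, then
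\[
\Delta\le\gamma H^2\epsilon_\pi+\gamma H\Big(\frac{\lambda}{1-\gamma\ell}+\frac{\kappa}{(1-\gamma\ell)^{3/2}}\Big)\epsilon_m .
\]
Conversely, there is $c>0$ such that for every $\gamma\ge1/2$ and all sufficiently small $\epsilon_m$, some system with $\ell=\lambda=1$, $\kappa=1/2$ and a projected Gaussian policy $\pi=\pi_D$ has $\Delta\ge cH^{5/2}\epsilon_m$.
\end{theorem}

The policies in Assumption 1 of \citet{FR} are projections of $\mathcal N(\mu(s),\Sigma(s))$ onto $\cA$, with $\mu$ and $\Sigma^{1/2}$ Lipschitz. If the constants are $L_\mu,L_\Sigma$ and $\Sigma\succeq\sigma^2\mathrm{Id}$, the KL condition holds with $\kappa=(L_\mu^2+4n_aL_\Sigma^2)^{1/2}/(2\sigma)$ (Fact~\ref{fact:kl}, Appendix). For these policies, a linear bound needs only $\gamma L_s<1$. The policy's Lipschitz constants drop out of the condition.

\subsubsection{Stabilizable Models}
Using $u\ne0$ in Lemma~\ref{lem:cases}(c) can remove the condition on $L_s$ too. Let $\cS=\R^n$ and
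\begin{equation}\label{eq:affine}
\hat T(s,a)=As+G\big(a+F(s)\big),
\end{equation}
where $A,G$ are matrices and $F$ is any Lipschitz map. An eigenvalue of $A$ is \emph{uncontrollable} if it has a left eigenvector $w\in\mathbb C^n$ with $w^\top G=0$. Let $\varrho$ be the largest modulus of such an eigenvalue, with $\varrho=0$ if there is none. Then $\gamma\varrho<1$ says that the pair $(\gamma A,G)$ is stabilizable.

Call $\pi$ \emph{shift-smooth} if for some $C_\pi$ and all $s,\hat s,u$,
\[
D_{TV}\big(\pi(\cdot|s)+u\,\|\,\pi(\cdot|\hat s)\big)\le C_\pi\big(\|u\|+\|s-\hat s\|\big).
\]
The Gaussian policies above, without projection, are shift-smooth by Fact~\ref{fact:kl} and Pinsker's inequality. So is a Lipschitz mean plus uniform noise on a cube, which permits bounded actions.

\begin{theorem}\label{thm:stab}
Let $\hat T$ be given by Eq.~\eqref{eq:affine}.
\begin{itemize}
\item[(a)] If $\gamma\varrho<1$, $\pi$ is shift-smooth and $r$ is Lipschitz, then $\Delta\le H^2(\gamma\epsilon_\pi+C\epsilon_m)$. The constant $C$ depends only on $\gamma,A,G,C_\pi$ and the Lipschitz constants of $F$ and $r$. If $\varrho<1$, it can be chosen independently of $\gamma$.
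\item[(b)] If $\gamma\varrho\ge1$, there are a Lipschitz reward and a deterministic $T$ such that, for every policy $\pi=\pi_D$, the ratio of $\Delta$ to the $\ell_2$ error is unbounded as $\rho_0$ varies.
\end{itemize}
\end{theorem}

For example, \citet{FR} verify $\gamma\eta<1$ for a point mass when the sampling interval $h$ is small. In that example
\[
A=\begin{bmatrix}\mathrm{Id}&h\,\mathrm{Id}\\0&\mathrm{Id}\end{bmatrix},\qquad G=\begin{bmatrix}\tfrac12h^2\,\mathrm{Id}\\h\,\mathrm{Id}\end{bmatrix}.
\]
The matrix $[G,AG]$ is invertible, so $\varrho=0$. Theorem~\ref{thm:stab} gives a model error term $O(H^2\epsilon_m)$ for every $h>0$, every Lipschitz force $F$ and every shift-smooth policy. This is the same order as for stochastic transitions with TV errors.

\subsection{MBRL with Branched Rollouts}
A branched rollout runs $(\pi,\hat T)$ with a discount factor $\beta\in(0,\gamma]$. \citet{FR} start it from $\rho_T^{\pi_D}$ and multiply its reward by $(1-\beta)H$. This estimate is biased even for a perfect model. If the only reward is a unit reward at an initial state that is never revisited, the true value is $1$ and the estimate is $1-\beta$. We instead start from $\nu^{\pi_D}$, where
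\[
\nu^\pi=\vartheta\rho_0+(1-\vartheta)\rho_T^\pi,\qquad\vartheta=\frac{\beta(1-\gamma)}{\gamma(1-\beta)}\in(0,1].
\]
This only reweights the states in the data. The following is the occupancy form of the identity in \citet[\S4.1]{Tang}.

\begin{lemma}\label{lem:mix}
For every $\pi$ and $T$, $\rho_{T,\beta}^{\nu^\pi,\pi}=\rho_{T,\gamma}^{\rho_0,\pi}$.
\end{lemma}

\begin{theorem}\label{thm:branch}
Under Assumption~\ref{as}, the error $\Delta_\beta=|R(\pi,T)-(1-\beta)H\,R_\beta(\nu^{\pi_D},\pi,\hat T)|$ satisfies
\[
\Delta_\beta\le(1-\vartheta)\gamma H^2\epsilon_\pi+(1-\beta)H\,\cE_\beta(\epsilon_\pi,\epsilon_m),
\]
where $\cE_\beta$ is Eq.~\eqref{eq:E} with $\beta$ and $(1-\beta)^{-1}$ in place of $\gamma$ and $H$. If $\beta\ell<1$, then
\[
\Delta_\beta\le\gamma H^2\epsilon_\pi+\beta H\,\frac{\lambda+\kappa/(1-\beta)}{1-\beta\ell}\,\epsilon_m ,
\]
and for $\ell\ge1$ the coefficient of $\epsilon_m$ is optimal.
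\end{theorem}

Compared with \citet[Corollaries 4--6]{FR}, the term $\beta/(\gamma-\beta)$ is gone. It equals $10$ for $\beta=0.9$ and $\gamma=0.99$. Moreover, both training errors are now measured under the data distribution itself.

\section{Conclusion}
We have found the exact worst-case error of MBRL under a coupling condition that includes the usual TV and Lipschitz settings. Shortening the rollouts is not needed for a two-sided bound. With smooth random policies, the rate in the model error is governed by how closely one rollout can track another, which can be much better than the closed-loop Lipschitz constant suggests. For Gaussian policies we have determined the horizon exponent but not the best constant. Our stabilizability criterion covers models of the form \eqref{eq:affine}, and its extension to general nonlinear models remains open.

\appendix
\section{Appendix}
\subsection{Couplings, Bellman Contraction and the Potential Lemma}
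For two Borel kernels on a Euclidean space, an optimal coupling for a continuous nonnegative cost can be chosen measurably in the parameter \citep[Corollary 5.22]{Villani}. For the discrete metric we use the usual maximal coupling, which is also measurable. Conditional laws and densities of kernels are taken in jointly measurable versions.

\begin{proof}[Proof of Lemma~\ref{lem:cases}]
(a) If $s=\hat s$, use identical steps and $I=1$. Otherwise use independent steps and $I=0$.

(b) Set $I=1$. Couple the actions optimally, so that $\E\|a-\hat a\|\le L_\pi x$. Given the actions, couple the next states optimally. Then $\E d(s',\hat s')\le(L_s+L_aL_\pi)x$ and $\E|r(s,a)-r(\hat s,\hat a)|\le L_r(1+L_\pi)x$.

(c) Couple $a+u$ and $\hat a$ maximally, and set $I=\mathbf 1\{\hat a=a+u\}$. On $\{I=1\}$ both required inequalities hold pointwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
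Use the coupling of Assumption~\ref{as} at states with distance $x$. If $x\ge D$, then $\E d'(s',\hat s')\le D^\tau=d'(s,\hat s)$. If $x<D$, Jensen's inequality on $\{I=1\}$ gives
\[
\E d'(s',\hat s')\le(\ell x)^\tau+\kappa xD^\tau\le(\ell^\tau+\kappa D)x^\tau .
\]
Integrate against any coupling of the two input distributions, and couple the common part $(1-\gamma)\rho_0$ of their images identically. Taking the infimum proves the Lipschitz bound. The constant tends to $\gamma$ as $\tau,D\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
\emph{Construction.} Let $\bar\pi(\cdot|s)$ be the minimum of the measures $\pi(\cdot|s)$ and $\pi_D(\cdot|s)$. Its mass is $1-D_{TV}(\pi_D(\cdot|s)\,\|\,\pi(\cdot|s))$. Let $k(s,a)\in[0,1]$ be its density with respect to $\pi(\cdot|s)$. Start from $s_0=\hat s_0\sim\rho_0$. Given the history $\mathcal F_t$ up to $(s_t,\hat s_t)$, make three draws, each with fresh randomness.
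\begin{enumerate}
\item Draw $(a_t,\tilde s_{t+1},\hat a_t,\hat s_{t+1},I_t)$ from the law in Assumption~\ref{as} at $(s_t,\hat s_t)$.
\item Take an optimal coupling of $\hat T(\cdot|s_t,a_t)$ and $T(\cdot|s_t,a_t)$. Draw $s_{t+1}$ from the conditional law of its second coordinate, given that the first is $\tilde s_{t+1}$.
\item Draw a Bernoulli variable $K_t$ with mean $k(s_t,a_t)$.
\end{enumerate}
Then $(s_t,a_t)$ follows $(\pi,T)$ and $(\hat s_t,\hat a_t)$ follows $(\pi,\hat T)$. Given $\mathcal F_t$ and $a_t$, the pair $(\tilde s_{t+1},s_{t+1})$ is optimally coupled and independent of $K_t$. Define
\[
x_t=d(s_t,\hat s_t),\quad y_t=d(\tilde s_{t+1},\hat s_{t+1}),\quad e_t=d(\tilde s_{t+1},s_{t+1}),\quad N_t=\prod_{j<t}K_j,\quad J_t=\prod_{j<t}I_jK_j .
\]

\emph{Error budgets.} The measures $m_t=\PP(s_t\in\cdot\,,N_t=1)$ satisfy $m_0=\rho_0$ and
\[
m_{t+1}=\int m_t(ds)\,\bar\pi(da|s)\,T(\cdot|s,a).
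\]
Since $\bar\pi\le\pi_D$, induction shows that $m_t$ is dominated by the law of the state at time $t$ under $(\rho_0,\pi_D,T)$. Also,
\begin{align*}
\E[N_t(1-K_t)]&=\int m_t(ds)\,D_{TV}\big(\pi_D(\cdot|s)\,\|\,\pi(\cdot|s)\big),\\
\E[N_tK_te_t]&=\int m_t(ds)\,\bar\pi(da|s)\,W_d\big(T(\cdot|s,a),\hat T(\cdot|s,a)\big).
\end{align*}
Put $b_t=Z(0)\E[N_t(1-K_t)]+\theta\,\E[N_tK_te_t]$. By Eq.~\eqref{eq:budget},
\begin{equation}\label{eq:spend}
\sum_{t\ge0}\gamma^tb_t\le H\big(Z(0)\epsilon_\pi+\theta\epsilon_m\big).
\end{equation}

\emph{One step.} Let $U_t=1-|r(s_t,a_t)-r(\hat s_t,\hat a_t)|\ge0$. Conditionally on $\mathcal F_t$ and $I_t=1$, the mean of $U_t$ is at least $(1-\lambda x_t)_+$. The mean of $Z(y_t)$ is at least $Z(\ell x_t)$, by Jensen's inequality and monotonicity. Therefore
\begin{equation}\label{eq:step}
\Phi Z(x_t)\le\E\big[I_t\big(U_t+\gamma Z(y_t)\big)\,\big|\,\mathcal F_t\big].
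\end{equation}
This also holds if $\PP(I_t=1|\mathcal F_t)=0$, since then $\kappa x_t\ge1$. We have $|x_{t+1}-y_t|\le e_t$, so checking the two values of $K_t$ gives
\begin{equation}\label{eq:path}
I_tZ(y_t)\le I_tK_tZ(x_{t+1})+\theta K_te_t+Z(0)(1-K_t).
\end{equation}
Let $v_t=\E[J_t\,\Phi Z(x_t)]$. Multiply Eq.~\eqref{eq:step} by $J_t$, insert Eq.~\eqref{eq:path}, and use $J_t\le N_t\le1$ and $Z\le\Phi Z$. This gives
\[
v_t\le\E U_t+\gamma v_{t+1}+\gamma b_t .
\]

\emph{Summation.} The sequence $v_t$ is bounded and $v_0=1+\gamma Z(0)$. By Eq.~\eqref{eq:spend},
\[
\sum_{t\ge0}\gamma^t\E U_t\ge1+\gamma Z(0)-\gamma H\big(Z(0)\epsilon_\pi+\theta\epsilon_m\big).
\]
The lemma follows from $\Delta\le H-\sum_t\gamma^t\E U_t$ and $H-1=\gamma H$.
\end{proof}

\subsection{Exact Error}
Eq.~\eqref{eq:delta} has a unique solution, which is continuous in $\epsilon_m$. This is clear for $\ell\ge1$. For $\ell<1$ the left side equals $\ell\delta+(1-\ell)\delta/(1-\gamma q)$. The ratio $\delta/(1-\gamma q)$ is $\delta/(1-\gamma+\gamma\kappa\delta)$ when $\kappa\delta\le1$ and $\delta$ otherwise. It thus increases strictly and continuously from $0$ to $\infty$. The function $Z_\gamma$ is continuous and belongs to $\mathcal C$, being a uniformly convergent sum of such functions.

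\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
The expected rewards at time $0$ agree, so $\Delta\le\gamma H$. We may therefore assume $p<1$. By continuity we may also assume $\epsilon_m>0$, so that $\delta>0$. Put $\bar e=H\epsilon_m/(1-p)$. Lemma~\ref{lem:pot} reads
\[
\Delta\le\gamma\big[H-(1-p)(Z(0)-\theta\bar e)\big].
\]
It suffices to find a $\theta$-Lipschitz $Z\in\mathcal C$ with $Z\le\Phi Z$ and $Z(0)-\theta\bar e=Z_\gamma(\delta)$.

\emph{Case $\ell>1$.} Here $\delta=\bar e$, and shifting the index of summation shows $\Phi Z_\gamma=Z_\gamma$. Let $-\theta$ be the left derivative of $Z_\gamma$ at $\delta$, and set
\[
Z(x)=\begin{cases}Z_\gamma(\delta)+\theta(\delta-x),&x\le\delta,\\Z_\gamma(x),&x\ge\delta.\end{cases}
\]
Then $Z\in\mathcal C$ is $\theta$-Lipschitz and $Z(0)-\theta\bar e=Z_\gamma(\delta)$. For $x\ge\delta/\ell$ we have $\Phi Z(x)=\Phi Z_\gamma(x)=Z_\gamma(x)$. In particular, $\Phi Z=Z$ on $[\delta,\infty)$. The convex function $\Phi Z$ also agrees with $Z_\gamma$ in a neighborhood of $\delta$, so it lies above the line $Z_\gamma(\delta)+\theta(\delta-x)$. Hence $\Phi Z\ge Z$ on $[0,\delta]$ as well.

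\emph{Case $\ell\le1$.} Put $b=(1-\lambda\delta)_+$, so that $Z_\gamma(\delta)=qb/(1-\gamma q)$. If $qb=0$, take $Z=0$ and $\theta=0$. Otherwise consider the linear system in $(z,\theta)$
\begin{equation}\label{eq:system}
(1-\gamma q)z-\gamma q(1-\ell)\delta\,\theta=qb,\qquad-\frac\kappa q\,z+(1-\gamma q\ell)\theta=q\lambda .
\end{equation}
Since $\kappa\delta=1-q$, its determinant is $(1-\gamma q)(1-\gamma q\ell)-\gamma(1-q)(1-\ell)$. This is positive, because $1-\gamma q>\gamma(1-q)$, and $1-\gamma q\ell$ is positive and at least $1-\ell$. Cramer's rule gives $z>0$ and $\theta\ge0$.

Set $Z(x)=(z+\theta(\delta-x))_+$. None of the truncations in $\Phi Z$ is active near $\delta$, so Eq.~\eqref{eq:system} yields
\[
\Phi Z(\delta)=q\big[b+\gamma z+\gamma\theta(1-\ell)\delta\big]=z,\qquad
-(\Phi Z)'(\delta)=\frac{\kappa z}q+q(\lambda+\gamma\ell\theta)=\theta .
\]
The function $\Phi Z$ is nonnegative and lies above its tangent at $\delta$, so $\Phi Z\ge Z$. Finally, by Eq.~\eqref{eq:delta} and the first equation of \eqref{eq:system},
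\[
Z(0)-\theta\bar e=z-\theta\,\frac{\gamma q(1-\ell)\delta}{1-\gamma q}=\frac{qb}{1-\gamma q}=Z_\gamma(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Take $p,\delta,q$ as in Eq.~\eqref{eq:delta}. If $H\epsilon_\pi\ge1$, take $p=q=1$ and $\delta=0$ instead. The named actions below are distinct points of $\R$.

\emph{Case $\kappa>0$.} Let $M=1/\kappa$, $\cS=[-2M,\infty)$ and $s_0=-2M$. There are five actions, with transitions
\[
\begin{array}{c|ccccc}
a&\mathsf{begin}&\mathsf{off}&\mathsf{go}&\mathsf{win}&\mathsf{lose}\\\hline
T(s,a)&0&-M&\ell s_+&-M&M\\
\hat T(s,a)&\delta&M&\ell s_++(1-\ell)_+\delta&-M&M
\end{array}
\]
The reward is $r(s,a)=(1-\lambda s_+)_+\mathbf 1\{a\ne\mathsf{lose}\}$. For $s\ge0$, set
\[
\pi(\mathsf{lose}|s)=\min(1,\kappa s),\qquad\pi(\mathsf{go}|s)=\min\big(q,(1-\kappa s)_+\big),\qquad\pi(\mathsf{win}|s)=(1-\kappa s-q)_+ .
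\]
At $-M$, the policy plays $\mathsf{win}$. At $-2M$, it plays $\mathsf{off}$ with probability $p$ and $\mathsf{begin}$ otherwise. Interpolate the probabilities linearly on $[-2M,-M]$ and $[-M,0]$. On $[0,\infty)$ only the probability of $\mathsf{lose}$ increases, so $\pi$ is $\kappa$-Lipschitz in TV on all of $\cS$. Thus Lemma~\ref{lem:cases}(c) holds with $u=0$. Let $\pi_D$ be $\pi$ with $\mathsf{off}$ replaced by $\mathsf{win}$.

Under $(\pi_D,T)$, all states after time $0$ lie in $\{0,-M\}$, where the policies agree. The policy error is therefore $(1-\gamma)p\le\epsilon_\pi$. The action $\mathsf{begin}$ is played with probability $1-p$ at time $0$, and $\mathsf{go}$ is played with probability $(1-p)q^t$ at time $t\ge1$. The model error is
\begin{equation}\label{eq:exbudget}
(1-\gamma)(1-p)\Big[\delta+\sum_{t\ge1}(\gamma q)^t(1-\ell)_+\delta\Big]\le\epsilon_m,
\end{equation}
by Eq.~\eqref{eq:delta}.

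Under $(\pi,T)$ every reward is $1$, so $R(\pi,T)=H$. Under $(\pi,\hat T)$ the first reward is $1$. The actions $\mathsf{off}$ and $\mathsf{lose}$ lead to $M$, where all further rewards are $0$. After $\mathsf{begin}$, the states are $\delta,\bar\ell\delta,\bar\ell^{\,2}\delta,\dots$ for as long as $\mathsf{go}$ is played. At a state $s\ge\delta$, the policy plays $\mathsf{go}$ with probability $(1-\kappa s)_+$ and $\mathsf{lose}$ otherwise. Hence $R(\pi,\hat T)=1+\gamma(1-p)Z_\gamma(\delta)$ and $\Delta=\cE_\gamma$.

\emph{Case $\kappa=0$.} Take $M>\delta$, $\cS=[-M,\infty)$, $s_0=-M$ and $r(s,a)=(1-\lambda s_+)_+$. There are three actions, with
\[
\hat T(s,\mathsf{go})=\hat T(s,\mathsf{win})=\ell\,\big|\max(s,-\delta/\bar\ell)\big|+(1-\ell)_+\delta,\qquad\hat T(s,\mathsf{off})=\ell|s|+(1-\ell)_+\delta .
\]
Let $T=\hat T$, except that $T(s,a)=0$ when $s\le0$ and $a\ne\mathsf{win}$. At every state, $\pi$ plays $\mathsf{off}$ with probability $p$ and $\mathsf{go}$ otherwise. Let $\pi_D=\pi$, except that $\mathsf{win}$ replaces $\mathsf{off}$ at $s_0$. Lemma~\ref{lem:cases}(b) holds with $L_\pi=0$, and Lemma~\ref{lem:cases}(c) holds with $u=0$.

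Note that $\hat T(s_0,\mathsf{go})=\delta$. Under $(\pi_D,T)$, the state moves to $0$ and stays there with probability $1-p$. Otherwise it moves to $\delta$ and incurs no model error. The policy error is $(1-\gamma)p$, and the model error is the left side of Eq.~\eqref{eq:exbudget} with $q=1$. Again $R(\pi,T)=H$. Conditioning on the first action gives
\[
0\le R(\pi,\hat T)-1-\gamma(1-p)Z_\gamma(\delta)\le p\sum_{t\ge1}\gamma^t(1-\lambda\ell^tM)_+ .
\]
The right side is zero if $p=0$, and tends to zero as $M\to\infty$ if $\ell\lambda>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Let $\theta=(\lambda+\kappa H)/(1-\gamma\ell)$ and $Z(x)=(H-\theta x)_+$. Since $1+\gamma H=H$,
\[
\Phi Z(x)\ge(1-\kappa x)_+\big(H-(\lambda+\gamma\ell\theta)x\big)_+\ge H-(\kappa H+\lambda+\gamma\ell\theta)x=H-\theta x .
\]
Thus $Z\le\Phi Z$, and Lemma~\ref{lem:pot} gives the bound. For $p\le1$ we have $\cE_\gamma(\epsilon_\pi,0)=\gamma H^2\epsilon_\pi$. For $p=0$ and $\epsilon_m\to0$, dominated convergence and Eq.~\eqref{eq:delta} give
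\[
\frac{H-Z_\gamma(\delta)}\delta\to\sum_{t\ge0}\gamma^t\Big(\lambda\bar\ell^{\,t}+\kappa\sum_{j=0}^t\bar\ell^{\,j}\Big)=\frac{\lambda+\kappa H}{1-\gamma\bar\ell},\qquad\frac\delta{\epsilon_m}\to H\,\frac{1-\gamma\bar\ell}{1-\gamma\ell}.
\]
The product of these limits is $H\theta$, as required.

(b) For numbers $y_i\ge0$ with sum $y$,
\[
\tfrac12\min(1,y)\le1-e^{-y}\le1-\prod_i(1-y_i)_+\le\min(1,y).
\]
Apply this to each term of $H-Z_\gamma(\delta)$. For $p=0$ we obtain $S/2\le\cE_\gamma\le S$. For $0<p<1$, write $\cE_\gamma=\gamma pH+\gamma(1-p)(H-Z_\gamma(\delta))$ and use $(1-p)\min(1,y/(1-p))\le\min(1,y)$. For $p\ge1$ the bound is trivial.

(c) Here $\ell>1$, so $c_t/\ell^t$ lies between two positive constants. Splitting the sum at $N=\lceil\log(1/\epsilon_m)/\log\ell\rceil$ shows that $S$ is of order $\epsilon_m\sum_{t<N}(\gamma\ell)^t+\gamma^N$. Both rates follow.
\end{proof}

\subsection{MBRL with Weak Lipschitz Continuity}
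\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Integrating the density bound over $\cA$ shows that $\pi$ is $\kappa$-Lipschitz in TV. Apply Lemma~\ref{lem:cases}(c) with $u=0$ and Corollary~\ref{cor:rates}(a), noting that $1-\gamma\ell=(1-\gamma)(1-\gamma\iota)$.

For optimality, take the five-action example with $\ell=\kappa=\lambda=1$ and $p=0$. Replace each action by a unit subinterval of $\cA=[0,5]$, on which the policy is uniform. The density is $1$-Lipschitz in $s$, and $\iota=0$. The errors are unchanged, so $\Delta/\epsilon_m\to\gamma(H^2+H^3)$ as $\epsilon_m\to0$.
\end{proof}

\begin{fact}\label{fact:kl}
For symmetric $n_a\times n_a$ matrices $S_1,S_2\succeq\sigma\,\mathrm{Id}$ with $\sigma>0$,
\[
D_{KL}\big(\mathcal N(\mu_1,S_1^2)\,\|\,\mathcal N(\mu_2,S_2^2)\big)\le\frac{\|\mu_1-\mu_2\|^2+4n_a\|S_1-S_2\|^2}{2\sigma^2}.
\]
The same bound holds after both distributions are projected onto $\cA$.
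\end{fact}
\begin{proof}
The divergence is $\frac12\|S_2^{-1}(\mu_1-\mu_2)\|^2$ plus the divergence of the centered Gaussians. Put $X=S_2^{-1}S_1$. The centered divergence and its reverse are nonnegative, and their sum is
\[
\tfrac12\big(\|X\|_F^2+\|X^{-1}\|_F^2-2n_a\big)=\tfrac12\|X-X^{-\top}\|_F^2 .
\]
Both $X-\mathrm{Id}=S_2^{-1}(S_1-S_2)$ and $X^{-1}-\mathrm{Id}=S_1^{-1}(S_2-S_1)$ have Frobenius norm at most $\sqrt{n_a}\|S_1-S_2\|/\sigma$. The triangle inequality gives the bound. The last claim is the data processing inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Upper bound.} Let $V$ and $\hat V$ be the value functions of $\pi$ under $T$ and $\hat T$. Fix $s,\hat s$ and put $x=\|s-\hat s\|$. Let $\phi_t(s)$ be the state that $\hat T$ reaches from $s$ under a given action sequence $a_0,\dots,a_{t-1}$. For every such sequence, $\|\phi_t(s)-\phi_t(\hat s)\|\le\ell^tx$.

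Let $Q_s^t$ be the law of $(a_0,\dots,a_t)$ under $(\pi,\hat T)$ from $s$. By the chain rule,
\[
D_{KL}(Q_s^t\,\|\,Q_{\hat s}^t)=\sum_{j=0}^t\E_{Q_s^t}D_{KL}\big(\pi(\cdot|\phi_j(s))\,\|\,\pi(\cdot|\phi_j(\hat s))\big)\le2\kappa^2x^2(t+1)\ell^{2t}.
\]
Pinsker's inequality and the Lipschitz property of $r$ give
\[
\big|\E_{Q_s^t}r(\phi_t(s),a_t)-\E_{Q_{\hat s}^t}r(\phi_t(\hat s),a_t)\big|\le\big(\lambda+\kappa\sqrt{t+1}\big)\ell^tx .
\]
By Cauchy--Schwarz, $\sum_ty^t\sqrt{t+1}\le(1-y)^{-3/2}$ for $0\le y<1$. Hence $\hat V$ is Lipschitz with constant $L=\lambda(1-\gamma\ell)^{-1}+\kappa(1-\gamma\ell)^{-3/2}$.

Let $g=|V-\hat V|$. Subtract the two Bellman equations and split $\pi$ into $\bar\pi=\min(\pi,\pi_D)$ and $\pi-\bar\pi$. Using $0\le V,\hat V\le H$ on the second part and $\bar\pi\le\pi_D$ on the first, we get
\[
g(s)\le\gamma H\,D_{TV}\big(\pi_D(\cdot|s)\,\|\,\pi(\cdot|s)\big)+\gamma\,\E_{a\sim\pi_D(\cdot|s)}\Big[L\,W_d\big(T(\cdot|s,a),\hat T(\cdot|s,a)\big)+\E_{s'\sim T(\cdot|s,a)}g(s')\Big].
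\]
Iterating along $(\rho_0,\pi_D,T)$ yields $\Delta\le\gamma H^2\epsilon_\pi+\gamma HL\epsilon_m$.

\emph{Lower bound.} Let $\cS=\R^2$ and $\cA=[-1,1]$, and let $\mathcal P$ be the projection onto $\cA$. At the state $(x,y)$, the policy plays $\mathcal P(x_++\xi)$ with $\xi\sim\mathcal N(0,1)$, and the reward is $\psi(y)=\min(1,y_+)$. Set
\[
T((x,y),a)=(0,y+a),\qquad\hat T((x,y),a)=(|x|,y+a),\qquad s_0=(-\delta,0),\qquad\delta=H\epsilon_m .
\]
The hypotheses hold with $\ell=\lambda=1$ and $\kappa=1/2$. Along real rollouts the model errs only at time $0$, so its $\ell_2$ error is $\epsilon_m$. With independent standard normal variables $\xi_j$, define
\[
h_t(\delta)=\E\,\psi\Big(\mathcal P\xi_0+\sum_{j=1}^t\mathcal P(\xi_j+\delta)\Big).
\]
Each $h_t$ is nondecreasing, and $\Delta=\sum_{t\ge0}\gamma^{t+1}(h_t(\delta)-h_t(0))$.

Differentiating the Gaussian density gives $h_t'(0)=\E[X_t\psi(Y_t)]$, where $X_t=\sum_{j=1}^t\xi_j$ and $Y_t=\sum_{j=0}^t\mathcal P\xi_j$. By the central limit theorem, $(X_t,Y_t)/\sqrt t$ converges in law to a centered Gaussian pair $(X,Y)$ with covariance $\E[\xi\,\mathcal P\xi]>0$. In particular, $\PP(0<Y_t<1)\to0$. The variables $X_t/\sqrt t$ are standard normal and hence uniformly integrable. It follows that
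\[
h_t'(0)/\sqrt t\to\E\big[X\mathbf 1\{Y>0\}\big]>0 .
\]
Since also $h_t'(0)\ge0$ for all $t$, there is $c>0$ with $\sum_t\gamma^{t+1}h_t'(0)\ge2cH^{3/2}$ for all $\gamma\in[1/2,1)$. Fatou's lemma gives $\liminf_{\epsilon_m\to0}\Delta/\epsilon_m\ge2cH^{5/2}$.
\end{proof}

\subsection{MBRL with Stabilizable Models}
\begin{proof}[Proof of Theorem~\ref{thm:stab}]
(a) By the pole-shifting theorem \citep[Chapter 5]{Sontag}, there is a real matrix $K$ such that every eigenvalue of $A+GK$ is either zero or an uncontrollable eigenvalue of $A$. Choose $\ell\in(\varrho,1/\gamma)$, taking $\ell=(1+\varrho)/2$ if $\varrho<1$. The series
\[
\|v\|_*=\sum_{j\ge0}\ell^{-j}\|(A+GK)^jv\|
\]
defines a norm. It satisfies $\|v\|\le\|v\|_*\le C_*\|v\|$ for some finite $C_*$, and $\|(A+GK)v\|_*\le\ell\|v\|_*$.

Set $u(s,\hat s)=K(\hat s-s)+F(s)-F(\hat s)$. Then
\[
\hat T(\hat s,a+u)-\hat T(s,a)=(A+GK)(\hat s-s),\qquad\|u\|\le L_u\|s-\hat s\|,
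\]
where $L_u$ is $\|K\|$ plus the Lipschitz constant of $F$. If $r$ is $L_r$-Lipschitz, Lemma~\ref{lem:cases}(c) holds for the norm $\|\cdot\|_*$ with constants $\ell$, $\kappa=C_\pi(1+L_u)$ and $\lambda=L_r(1+L_u)$. The model error in this norm is at most $C_*\epsilon_m$. Corollary~\ref{cor:rates}(a) gives the claim with $C=C_*(\lambda+\kappa)/(1-\gamma\ell)$. If $\varrho<1$, we may replace the denominator by $1-\ell$.

(b) Choose a unit vector $w\in\mathbb C^n$ with $w^\top G=0$ and $w^\top A=\zeta w^\top$, where $|\zeta|=\varrho$. Choose a real unit vector $v$ with $w^\top v\ne0$. The subspace $N=\{s\in\R^n:w^\top s=0\}$ is invariant under $\hat T(\cdot,a)$ for every $a$. Let $\Pi$ be the orthogonal projection onto $N$, and set
\[
T=\Pi\hat T,\qquad r(s,a)=\min(1,|w^\top s|),\qquad s_0=\delta v .
\]
From time $1$ on, the real state lies in $N$, where $T=\hat T$ and $r=0$. The range of $G$ lies in $N$, so the $\ell_2$ error is $(1-\gamma)\delta\|(\mathrm{Id}-\Pi)Av\|$. This is a positive constant times $\delta$. Under the model, $|w^\top s_t|=\varrho^t\delta|w^\top v|$ for all actions. By monotone convergence,
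\[
\frac\Delta\delta=\sum_{t\ge1}\gamma^t\min\big(1/\delta,\ \varrho^t|w^\top v|\big)\to|w^\top v|\sum_{t\ge1}(\gamma\varrho)^t=\infty\qquad\text{as }\delta\to0.\qedhere
\]
\end{proof}

\subsection{MBRL with Branched Rollouts}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\rho=\rho_T^\pi$ and $P=P_{\pi,T}$. We have $\gamma\rho P=\rho-(1-\gamma)\rho_0$ and $\gamma(1-\beta)\nu^\pi=\beta(1-\gamma)\rho_0+(\gamma-\beta)\rho$. Hence $(1-\beta)\nu^\pi+\beta\rho P=\rho$. So $\rho$ is the unique fixed point of the Bellman flow operator with discount factor $\beta$ and initial distribution $\nu^\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:branch}]
By Lemma~\ref{lem:mix}, $R(\pi,T)=(1-\beta)H\,R_\beta(\nu^\pi,\pi,T)$. As in \citet[proof of Theorem 1]{FR}, the two fixed-point equations give, for the state marginals,
\[
D_{TV}(\rho_T^{\pi_D}\,\|\,\rho_T^\pi)\le\gamma\epsilon_\pi+\gamma D_{TV}(\rho_T^{\pi_D}\,\|\,\rho_T^\pi).
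\]
Therefore $D_{TV}(\nu^{\pi_D}\,\|\,\nu^\pi)\le(1-\vartheta)\gamma H\epsilon_\pi$. The quantity $(1-\beta)H\,R_\beta(\nu,\pi,T)$ is the integral against $\nu$ of a function with values in $[0,H]$. Hence
\[
\Delta_\beta\le(1-\vartheta)\gamma H^2\epsilon_\pi+(1-\beta)H\,\big|R_\beta(\nu^{\pi_D},\pi,T)-R_\beta(\nu^{\pi_D},\pi,\hat T)\big| .
\]
By Lemma~\ref{lem:mix} applied to $\pi_D$, Eq.~\eqref{eq:budget} holds unchanged for the problem with discount factor $\beta$ and initial distribution $\nu^{\pi_D}$. Theorem~\ref{thm:main} now gives the first bound. Corollary~\ref{cor:rates}(a) gives the second, because $\beta H/(1-\beta)=\vartheta\gamma H^2$.

For optimality, use the examples of Theorem~\ref{thm:main} with $p=0$ and $\ell\ge1$. The real system visits $s_0$ only at time $0$, so
\[
\nu^{\pi_D}(\{s_0\})=\vartheta+(1-\vartheta)(1-\gamma)=\frac{1-\gamma}{1-\beta}.
\]
From every other state that it visits, the model earns reward $1$ at each step. Thus $\Delta_\beta=\beta\big[(1-\beta)^{-1}-Z_\beta(H\epsilon_m)\big]$. By the limit computed for Corollary~\ref{cor:rates}(a), its derivative at $\epsilon_m=0$ is the stated coefficient.
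\end{proof}

\end{document}
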